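# A Complete Classification of Requirement Formats for Nonblocking Supervisors of On/Off and Multi-Level Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisor synthesis can be skipped for suitably formatted control problems with an acyclic dependency graph. This paper determines what the format of the requirements can achieve when that graph is arbitrary. The plant consists of independent on/off or multi-level components, each of which starts at its lowest level and must remain able to return there. A format lists the Boolean functions that may guard controllable switch-on and switch-off events; constants and conjunctions are allowed. Every such format is classified. The maximally permissive supervisor, represented as a state predicate, can be constructed and evaluated in polynomial time if all switch-off guards are antitone or all guards are monotone. For every other format, synthesis is PSPACE-hard. Deciding whether synthesis can be skipped is trivial, polynomial, coNP-complete, or PSPACE-complete, and the boundaries are given explicitly. The two classifications cross: for some formats synthesis is polynomial, although deciding whether it is needed is PSPACE-complete.

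## 1. Introduction

Supervisors for locks, bridges, and tunnels coordinate hundreds of small components. The theory of Ramadge and Wonham (1987) derives a controllable, nonblocking, and maximally permissive supervisor from models of these components and of the requirements. Its main obstacle is computational cost. Gohari and Wonham (2000) proved NP-hardness and suggested looking for easier classes among the problems met in practice.

Goorden and Fabian (2019) and Goorden et al. (2021) found such a class. Its plant models are strongly connected and share no events, and its requirements guard controllable events by conditions on plant states. Their *dependency graph* has an edge from one plant model to another if a guard of the first mentions the second. Under their RCNMS properties, an acyclic graph without self-loops makes synthesis unnecessary. For cyclic graphs they isolate the parts that may still need synthesis, but a strongly connected graph admits no reduction.

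They leave two questions open. The first is how to recognize cyclic parts that need no synthesis. The second is what can be gained by giving up maximal permissiveness. Behind both lies a design question: which ways of writing requirements keep a control problem easy, however its components are interconnected?

This paper answers the design question for components that move up and down through a sequence of levels, with the lowest level as initial and only marked state. On/off actuators are the two-level case. The formats considered restrict the Boolean function used in each requirement, and allow constants and several requirements per event. There are three contributions.

First, a dichotomy for synthesis is proved (Theorem 1). Two families of formats have explicit polynomial-time maximally permissive supervisors, also in the presence of uncontrollable events. In every other format it is PSPACE-hard to decide whether *any* supervisor permits a given first event. Giving up maximal permissiveness therefore does not restore tractability there, once some prescribed behavior has to be retained.

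Second, necessary and sufficient conditions for skipping synthesis are given for three families of formats (Theorem 2). They apply to strongly connected dependency graphs of any size.

Third, these families are shown to be exhaustive (Theorem 3). In every other format that guards switch-off events, deciding whether synthesis can be skipped is PSPACE-complete.

Related work on modular supervisory control establishes PSPACE-completeness for automata with shared events (Rohloff and Lafortune, 2005; Masopust, 2018). In planning, Chen and Giménez (2010) classify problems by their causal graph, a close relative of the dependency graph. Here the graph is unrestricted and the guards are classified, following Schaefer (1978). Gopalan et al. (2009) take this approach to connectivity of Boolean solution spaces, where every move can be undone and blocking cannot arise.

The two supervisors adapt known ideas. The first generalizes the safety test of the banker's algorithm (Dijkstra, 1968). The second uses the normal form of Bylander (1994) for planning with positive preconditions and one effect. The main work lies in showing that no further tractable cases exist. This requires hardness for conjunctive guards, which correspond to the post-unique actions of Bäckström and Nebel (1995), under additional sign restrictions. It is obtained from a pebble game with forbidden pairs. The recursive treatment of quantifiers in that game is inspired by Gilbert et al. (1980).

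Section 2 contains the preliminaries, and Section 3 defines formats. Section 4 classifies synthesis, and Section 5 classifies the problem of skipping it. Section 6 gives an example, and Section 7 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Plant models

A *ladder* is an automaton $P_i$ with states $0,\dots,\ell_i$, called levels. Level $0$ is its initial state and its only marked state. Each pair $r=(i,k)$ with $1\le k\le \ell_i$ is a *rung*. It has an event $\mathit{on}_r$ from level $k-1$ to level $k$ and an event $\mathit{off}_r$ in the opposite direction. Each event may be controllable or uncontrollable. An *actuator* is a ladder with one rung and two controllable events.

The plant $\mathcal P$ is a collection of ladders with disjoint alphabets. A state of the plant is identified with the set
$$x=\{(i,k)\mid P_i\text{ is at level }k\text{ or higher},\ k\ge 1\}.$$
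States are closed under union and intersection. The initial and only marked state is $\emptyset$, and the set of all rungs is denoted by $E$. A rung $r\in x$ is a *top* of $x$ if $x\setminus\{r\}$ is a state. A rung also serves as a Boolean variable, which is true in $x$ if $r\in x$.

### 2.2. Supervisory control theory

A requirement has the form $\sigma$ **needs** $C$. Here $\sigma$ is controllable, and $C$ is a condition in disjunctive normal form on the rungs of the other ladders. The *guard* of an event is the conjunction of its conditions. The guard of $\mathit{off}_r$ is denoted by $G_r$.

For a set $\mathcal R$ of requirements, $\mathcal P\parallel\mathcal R$ has those transitions of the plant whose guards hold. A *run* is a path in $\mathcal P\parallel\mathcal R$. An *ascent*, written $x\uparrow y$, is a run from $x$ to $y$ with only on-events. A *descent*, written $x\downarrow y$, has only off-events. A state is *reachable* if a run leads to it from $\emptyset$, and *coreachable* if a run leads from it to $\emptyset$.

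Since only controllable events are guarded, $\mathcal P\parallel\mathcal R$ is controllable. Synthesis can thus be skipped exactly when $\mathcal P\parallel\mathcal R$ is *nonblocking*, that is, when every reachable state is coreachable.

A set of states is *valid* if it is closed under uncontrollable transitions and each of its states has a run to $\emptyset$ inside the set. Unions of valid sets are valid, so there is a largest valid set $Z^*$. A supervisor exists if and only if $\emptyset\in Z^*$. The maximally permissive supervisor then permits exactly the runs from $\emptyset$ that stay in $Z^*$ (Ma and Wonham, 2005).

### 2.3. Boolean functions

A *model* of a Boolean function is a satisfying assignment, viewed as its set of true variables. A function is

- *monotone* if supersets of models are models;
- *antitone* if subsets of models are models;
- *convex* if $y$ is a model whenever $x\subseteq y\subseteq z$ for models $x$ and $z$;
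- *meet-convex* if it is convex and its models are closed under intersection;
- *join-convex* if it is convex and its models are closed under union.

Antitone functions are meet-convex, monotone functions are join-convex, and conjunctions of literals are both. All five properties are preserved by conjunction and by substitution of variables or constants. A set of functions has a property if all its members have it.

## 3. Requirement Formats

### 3.1. Characteristics of models

Interlocks tend to follow a few patterns. An actuator may start only if another one is on, may start only if another one is off, or may stop only if the actuators relying on it have stopped. Such patterns readily create cyclic dependencies. They differ in the direction of the guarded event and in the signs of the literals, and the dependency graph records neither.

Two simplifications bring further models into the present setting.

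- If each event has a single requirement as in RCNMS, sensors and their literals can be deleted, as in the simplified control problems of Goorden et al. (2021).
- A level may stand for a set of states that is strongly connected by unguarded events. This requires that guards read only levels, that level changes are controllable, and that the initial and marked states lie in level $0$.

In both cases the omitted states can be traversed freely without affecting other components. Projections and preimages of valid sets are therefore valid.

### 3.2. Formats and decision problems

**Definition 1.** A *format* is a pair $(U,D)$ of possibly empty or infinite sets of nonconstant Boolean functions. A control problem is *in format* $(U,D)$ if every condition on an on-event is obtained from a function in $U$, and every condition on an off-event from a function in $D$, by substituting rungs or constants for its arguments.

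An event may have any number of requirements, including none. The dependency graph is not restricted. Each format defines two problems.

- $\mathrm{SYNTH}(U,D)$: given a control problem in the format and a run from $\emptyset$, decide whether some supervisor permits the run.
- $\mathrm{SKIP}(U,D)$: given a control problem in the format, decide whether $\mathcal P\parallel\mathcal R$ is nonblocking.

A polynomial-time algorithm for SYNTH is itself a maximally permissive supervisor. Conversely, any representation of that supervisor that can be constructed and queried in polynomial time puts SYNTH in P. Thus SYNTH measures the cost of synthesis independently of the representation.

## 4. Synthesizing Supervisors for Arbitrary Dependency Graphs

Let $\hat x$ be the state obtained from $x$ by executing uncontrollable on-events for as long as possible.

If the off-guards are antitone, switching something on never helps the system to shut down. The supervisor then only has to test whether $\hat x$ can be emptied rung by rung.

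If all guards are monotone, the best route to $\emptyset$ first ascends and then descends. Call a state $z$ *sound* if $z=\hat z$, $\emptyset\uparrow z$, and $z\downarrow\emptyset$. The supervisor only has to keep the rungs outside the greatest sound state switched off.

In the remaining formats, switching one component off can require a second one to be on, and this can obstruct a third. The next theorem shows that this interaction always leads to hardness. It is proved in Appendix A.

**Theorem 1 (Synthesis).** *Let $(U,D)$ be a format.*

*(a) If $D$ is antitone, then $Z^*=\{x\mid \hat x\downarrow\emptyset\}$, and $\mathrm{SYNTH}(U,D)$ is in P.*

*(b) If $U$ and $D$ are monotone, then a supervisor exists if and only if a sound state exists. In that case there is a greatest sound state $z^*$, and the maximally permissive supervisor permits exactly the runs from $\emptyset$ through subsets of $z^*$. Again, $\mathrm{SYNTH}(U,D)$ is in P.*

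*(c) In all other cases $\mathrm{SYNTH}(U,D)$ is PSPACE-hard. It is PSPACE-complete when restricted to actuators and runs of one event.*

Part (a) places no restriction on the on-guards. The hard instances of part (c) have satisfiable conjunctions of literals as guards. They therefore satisfy RCNMS once the requirements of each event are merged.

## 5. Skipping Synthesis for Arbitrary Dependency Graphs

### 5.1. Exact criteria

An off-guard can demand that some rungs are off and that others are on. These demands are separated by two relaxations:

- $G_r^-(x)$ holds if $G_r(y)$ holds for some state $y\supseteq x$;
- $G_r^+(x)$ holds if $G_r(y)$ holds for some state $y\subseteq x$.

The first is antitone and the second is monotone. For a satisfiable conjunction of literals on actuators, they keep the negative and the positive literals, respectively.

If $G_r$ is meet-convex and holds in some state, there is a least such state, denoted by $p_r$. The *support graph* has an edge from $r$ to each rung of $p_r$. A state $x\ne\emptyset$ is *stuck* if it has no top $r$ such that $p_r$ exists, $x\uparrow x\cup p_r$, and $G_r(x\cup p_r)$ holds.

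The following criteria are proved in Appendix B.

**Theorem 2 (Criteria).** *Consider a control problem in format $(U,D)$.*

*(a) Let $U$ be monotone, and let $D$ be monotone or antitone. Then there is a greatest state $a$ with $\emptyset\uparrow a$, and synthesis can be skipped if and only if $a\downarrow\emptyset$.*

*(b) Let $U=\emptyset$, and let $D$ be meet-convex or join-convex. Then synthesis can be skipped if and only if $E\downarrow\emptyset$ holds under the guards $G_r^-$ and also under the guards $G_r^+$.*

*(c) Let $U$ be antitone and $D$ meet-convex. Then synthesis can be skipped if and only if no reachable state is stuck or contains a rung that lies on a cycle of the support graph.*

The two descents in part (b) may use different orders. For example, take actuators with unguarded on-events and satisfiable conjunctions of literals as off-guards. Label each dependency edge with the sign of its literal. Then synthesis can be skipped exactly when every cycle contains edges of both signs.

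### 5.2. Classification

The criteria in (a) and (b) can be tested in polynomial time, and a violation of (c) has a short certificate. The next theorem, proved in Appendix C, shows that every other nontrivial format is as hard as the unrestricted problem.

**Theorem 3 (Skipping synthesis).** *Every control problem in format $(U,D)$ is nonblocking if and only if $D=\emptyset$. For $D\neq\emptyset$, the complexity of $\mathrm{SKIP}(U,D)$ is as follows.*

| $U$ | $D$ | $\mathrm{SKIP}(U,D)$ |
|---|---|---|
| empty | meet-convex or join-convex | in P |
| nonempty and monotone | monotone or antitone | in P |
| nonempty and antitone | meet-convex | coNP-complete |

*For every other format with $D\ne\emptyset$, it is PSPACE-complete. All hardness results hold for plants consisting of actuators.*

Neither problem is uniformly easier than the other. If $D$ is nonempty and antitone while $U$ contains literals of both signs, SYNTH is in P and SKIP is PSPACE-complete. It is then cheap to install the supervisor, but hard to learn whether it ever intervenes. If $U=\emptyset$ and $D$ consists of the two literals, SKIP is in P and SYNTH is PSPACE-hard.

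## 6. Example: Movable Bridge

Consider a simplified bridge with four actuators: a stop signal $L$, a barrier $B$, a deck $K$, and a ship signal $S$. They are on when traffic is stopped, the barrier is closed, the deck is raised, and ships may pass, respectively. The requirements are

$$\begin{aligned}
&\mathit{on}_B\ \textbf{needs}\ L, &&\mathit{on}_K\ \textbf{needs}\ B, &&\mathit{on}_S\ \textbf{needs}\ K,\\
&\mathit{off}_L\ \textbf{needs}\ \neg B, &&\mathit{off}_B\ \textbf{needs}\ \neg K, &&\mathit{off}_K\ \textbf{needs}\ \neg S.
\end{aligned}$$

The dependency graph is strongly connected, so the method of Goorden et al. (2021) gives no reduction. Theorem 2(a) applies. The ascent $L,B,K,S$ and the descent $S,K,B,L$ certify that synthesis can be skipped. One ascent and one descent settle the question for any number of components with requirements of these signs.

Suppose that the erroneous requirement $\mathit{off}_S$ **needs** $\neg L$ is added. The descent now fails, so synthesis is needed. By Theorem 1(a), the only reachable state outside $Z^*$ is $\{L,B,K,S\}$, and the supervisor disables $\mathit{on}_S$.

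## 7. Conclusion

For plants consisting of ladders, this paper classifies all formats of Definition 1, both for synthesis and for skipping it. The classification yields a design rule. If conditions for switching off only ask other components to be sufficiently low, then maximally permissive synthesis is polynomial, whatever the on-conditions and the dependency graph. Unless P = PSPACE, the only other formats with this guarantee are those in which all guards are monotone.

Several questions remain. With uncontrollable events, the hard cases of SYNTH lie between PSPACE-hardness and membership in EXPTIME, and their exact complexity is not determined here. Other plant shapes and markings are not classified, nor are rules that force several requirements to be added together. An evaluation on industrial models is also left for future work.

## Appendix A. Proof of Theorem 1

Three lemmas are needed. The first extracts ascents and descents from arbitrary runs.

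**Lemma 1.** *Let $x_0,\dots,x_T$ be a run and $w$ a state. After deleting repetitions, the following sequences, indexed by $t=0,\dots,T$, are runs.*

*(a) If the on-guards are monotone, $w\cup x_0\cup\dots\cup x_t$ is an ascent.*

*(b) If the off-guards are monotone, $w\cup x_t\cup\dots\cup x_T$ is a descent.*

*(c) If the off-guards are antitone, $w\cap x_0\cap\dots\cap x_t$ is a descent.*

*(d) If the on-guards are antitone, $w\cap x_t\cap\dots\cap x_T$ is an ascent.*

*Proof.* Denote the sequence by $y_t$. The states $y_{t-1}$ and $y_t$ can differ only in the rung switched at step $t$. In (a) and (d) this happens only at an on-event, and in (b) and (c) only at an off-event. The same event then leads from $y_{t-1}$ to $y_t$ in the plant. Its guard holds because $y_{t-1}\supseteq x_{t-1}$ in (a) and (b), and $y_{t-1}\subseteq x_{t-1}$ in (c) and (d). ∎

Under the respective hypotheses, Lemma 1 justifies four polynomial-time greedy procedures.

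- **(G1)** Start at $\emptyset$ and switch on enabled rungs of a state $z$ for as long as possible. The result $\mathrm{up}(z)$ is the greatest $y\subseteq z$ with $\emptyset\uparrow y$. Indeed, for any such $y$, part (a) gives $\mathrm{up}(z)\uparrow\mathrm{up}(z)\cup y$, so $y\subseteq\mathrm{up}(z)$.
- **(G2)** In the same way, by (b), undoing off-events from $\emptyset$ gives the greatest $y\subseteq z$ with $y\downarrow\emptyset$. It is denoted by $\mathrm{down}(z)$.
- **(G3)** By (c), $x$ is coreachable if and only if $x\downarrow\emptyset$, and substates inherit this property. It is decided by switching off enabled rungs in any order.
- **(G4)** By (d), $x$ is reachable if and only if $\emptyset\uparrow x$. Moreover, $y\uparrow x$ implies $y\uparrow w$ for every state $w$ between $y$ and $x$. So $y\uparrow x$ is decided by undoing on-events of $x\setminus y$ in any order that their guards allow.

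A set of functions *yields* $f$ if $f$ arises from one of its members by substituting variables and constants.

**Lemma 2.** *Let $\Gamma$ be a set of Boolean functions.*

*(a) If $\Gamma$ is not antitone, it yields the literal $u$. If it is not monotone, it yields $\neg u$.*

*(b) If $\Gamma$ is not convex, it yields a function $\iota$ with $\iota(0,0)=\iota(1,1)=1$ and $\iota(1,0)=0$.*

*(c) If the models of some member are not closed under intersection, $\Gamma$ yields $\omega$ with $\omega(1,0)=\omega(0,1)=1$ and $\omega(0,0)=0$. If they are not closed under union, it yields $\nu$ with $\nu(1,0)=\nu(0,1)=1$ and $\nu(1,1)=0$.*

*Proof.* For (a), take $x\subset y$ violating the property and substitute $u$ for the variables of $y\setminus x$. For (b), take a violation $x\subset y\subset z$ and use one variable for $y\setminus x$ and one for $z\setminus y$. For (c), take violating models $x,y$ and use one variable for $x\setminus y$ and one for $y\setminus x$. In each case, fix the remaining variables at their common values. ∎

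A *conflict game* consists of a directed acyclic graph and a symmetric conflict relation $\sim$ on its nodes. A configuration is a set of pebbled nodes, no two of which conflict. A move either removes a pebble, or pebbles a node whose predecessors are all pebbled and which conflicts with no pebbled node. A *play* is a sequence of moves from the empty configuration. The configurations that occur in plays are *attainable*.

**Lemma 3.** *From a formula $\Phi=\forall\xi_1\exists\eta_1\cdots\forall\xi_m\exists\eta_m\,\varphi$ with $\varphi$ in conjunctive normal form, a conflict game with the following properties can be constructed in polynomial time.*

*(i) Each node is light or dark. Light nodes have only light predecessors, and each conflict joins a light and a dark node. No node conflicts with a predecessor. A distinguished dark node $g$ has no conflicts.*

*(ii) If $\Phi$ is false, no play pebbles $g$.*

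*(iii) If $\Phi$ is true, the set of all dark nodes is attainable.*

*Proof.* **Construction.** The game has layers $0,\dots,m$. Layer $i$ chooses an assignment and calls layer $i+1$ twice, with call index $c=0$ and $c=1$.

Layer $i\geq 1$ has the following *tests*, each of which is a list of *options*. Layer $0$ has none.

- For each $\zeta\in\{\xi_1,\eta_1,\dots,\xi_{i-1},\eta_{i-1}\}$, a test with the options "$\zeta=d$ in layers $i$ and $i-1$", for $d=0,1$.
- A test with the options "$\xi_i=d$ in layer $i$, and the call index is $d$", for $d=0,1$.
- If $i=m$, a test for each clause, with one option "this literal is true in layer $m$" for each of its literals.

A *chain* is a sequence of nodes, each a predecessor of the next. Layer $i$ contains the following chains.

- A dark *control chain* $s_0,w_0,e_0,s_1,w_1,e_1$.
- A light *helper chain* $h_0,h_1,h_2,h_3,h_4$.
- For every variable of $\Phi$, a light *variable chain*: a gate, a segment for value $0$, a gate, a segment for value $1$, and a gate. A gate is a single node. A segment has five nodes $n_0,a_0,n_1,a_1,n_2$.
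- For every test, a dark *test chain* with one node per option. A *stop* node is placed at both ends and between consecutive options.

The last nodes of these chains are the predecessors of a dark node $g_i$. For $i<m$, the nodes $e_0$ and $e_1$ have $g_{i+1}$ as an additional predecessor. Put $g=g_0$.

The conflicts are listed below. Nodes belong to layer $i$ unless stated otherwise.

- **(C1)** The first gates and $h_0$ conflict with all control nodes. The other gates conflict with all control nodes except $e_1$.
- **(C2)** Node $s_c$ conflicts with all helper nodes except $h_{2c+1}$. Node $w_c$ conflicts with all nodes $a_{1-c}$.
- **(C3)** Node $h_1$ conflicts with all stops. Nodes $h_2,h_3,h_4$ conflict with the first stop of each test chain.
- **(C4)** Nodes $h_1,h_3$ conflict with $g_{i+1}$ and with the control nodes of layer $i+1$. All nodes $n_j$ conflict with $s_0$ of layer $i+1$.
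- **(C5)** An option conflicts with all nodes of those segments of layer $i$ whose value it contradicts. It also conflicts with those nodes $a_c$ of layer $i-1$ whose segment value or index $c$ it contradicts.

Property (i) is immediate. Call an assignment $\alpha$ to all variables *$i$-good* if $\Phi$ is true after its first $i$ quantifier pairs are deleted and their variables are fixed by $\alpha$.

**Proof of (ii).** Fix a play and a time $t$ at which a pebble has just been placed on $g_i$. Time intervals are assigned backward along each chain of layer $i$. For its last node $v$, let $I(v)$ be the longest interval ending at $t$ throughout which $v$ is pebbled. For the node $u$ preceding a node $v$, let $I(u)$ be the longest interval ending at the start of $I(v)$ throughout which $u$ is pebbled. This is well defined because $u$ is pebbled when $v$ is placed. The intervals of a chain cover, in order, an interval ending at $t$. Conflicting nodes have disjoint intervals.

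Let $\tau$ be the start of $I(s_0)$, and let $J$ extend from $\tau$ to the end of $I(w_1)$. The control chain covers $[\tau,t]$. By (C1), the intervals of $h_0$ and of the first gates end before $\tau$, and no gate interval meets $J$. In each variable chain, $J$ is therefore covered by a single segment. The values of these segments define an assignment $\alpha$.

The helper chain covers $[\tau,t]$, so (C2) gives $I(s_c)\subseteq I(h_{2c+1})$. In particular $\tau\in I(h_1)$. By (C3), the interval of each first stop ends before $\tau$, and no stop is pebbled at $\tau$. Hence an option of every test is pebbled at $\tau$. By (C5), these options agree with $\alpha$.

It is now shown by downward induction on $i$ that $\alpha$ is $i$-good. For $i=m$, this follows from the clause tests.

Let $i<m$ and $c\in\{0,1\}$, and write $I(w_c)=[t_1,t_2]$. Node $e_c$ is placed at $t_2$, so $g_{i+1}$ is pebbled then. Its last placement up to $t_2$ defines a time $\tau'$ and an assignment $\alpha'$ as above. Throughout $[\tau',t_2]$, either $g_{i+1}$ or a control node of layer $i+1$ is pebbled. Since $h_{2c+1}$ is pebbled at $t_1$, (C4) gives $t_1<\tau'$. Thus $\tau'\in I(w_c)\subseteq J$.

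At time $\tau'$, each segment selected by $\alpha$ carries a pebble. This pebble is not on a node $n_j$ by (C4), and not on $a_{1-c}$ by (C2). So it is on $a_c$. By (C5), the options of layer $i+1$ pebbled at $\tau'$ agree with $\alpha$ and $c$, as well as with $\alpha'$. Therefore $\alpha'$ equals $\alpha$ on the first $i$ pairs of variables, and $\alpha'(\xi_{i+1})=c$.

By induction $\alpha'$ is $(i+1)$-good. As this holds for both values of $c$, the assignment $\alpha$ is $i$-good. For $i=0$, this means that $\Phi$ is true.

**Proof of (iii).** To *advance* a chain is to pebble its next node and then remove its previous pebble, if any. A procedure $\mathrm{Run}(i,\alpha)$ is defined for $i$-good $\alpha$. It starts with layers $i,\dots,m$ empty and ends with only $g_i$ pebbled in those layers.

The procedure may be called by layer $i-1$ with index $c$. That layer then has pebbles on $w_c$, on $h_{2c+2}$, on the nodes $n_c$ of its selected segments, and on one stop of each test. The assignment $\alpha$ agrees with the caller's on the first $i-1$ pairs, and $\alpha(\xi_i)=c$. The procedure may also run alone, with the chains of all earlier layers empty. Instructions concerning the caller are then omitted. In both cases, an agreeing option of each test can be chosen.

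1. Advance each test chain to the stop before its chosen option. Then advance each variable chain to $n_0$ in the segment selected by $\alpha$, and pebble $h_0$.
2. Advance, in this order, the caller's variable chains to $a_c$, the test chains to their options, the helper chain to $h_1$, and the control chain to $w_0$.
3. Advance the helper chain to $h_2$, the test chains to their next stops, and the caller's variable chains to $n_{c+1}$.
4. If $i<m$, call layer $i+1$ with index $0$. Advance the control chain to $e_0$, and remove the pebble from $g_{i+1}$ if there is one.
5. Advance the helper chain to $h_3$, the control chain to $w_1$, and the helper chain to $h_4$.
6. If $i<m$, call layer $i+1$ with index $1$. Advance the control chain to $e_1$, and remove the pebble from $g_{i+1}$ if there is one.
7. Advance the variable chains to their ends, and then the test chains to their ends. Pebble $g_i$ and clear the chains of layer $i$.

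Suitable $(i+1)$-good assignments for the two calls exist because $\alpha$ is $i$-good. No conflict arises, for the following reasons.

- (C1): The first gates and $h_0$ are left before the control chain starts. Other gates are pebbled only before it starts or while it is at $e_1$.
- (C2): The control chain passes $s_c$ while the helper chain is at $h_{2c+1}$. While $w_c$ is pebbled, the variable chains visit no node $a_{1-c}$.
- (C3): All test chains are on options while $h_1$ is pebbled, and they have left their first stops by then.
- (C4): Layer $i+1$ is nonempty only while the helper chain is at $h_2$ or $h_4$. Its node $s_0$ is passed while the variable chains of layer $i$ are at $a_c$.
- (C5): In steps 1 and 7, options are passed while no segment of layer $i$ and no node $a_0$ or $a_1$ of the caller is pebbled. In steps 2 and 3, only agreeing options are used.

If $\Phi$ is true, an $i$-good assignment exists for every $i$. Run the procedure alone for $i=0,1,\dots,m$ in this order, keeping each $g_i$. A kept pebble conflicts only with helper nodes of an earlier layer, which are not used again. At the end, exactly $g_0,\dots,g_m$ are pebbled. All other dark nodes have only dark predecessors, and dark nodes do not conflict with each other. They can thus be pebbled in topological order. ∎

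Deciding the truth of $\Phi$ is PSPACE-complete (Stockmeyer and Meyer, 1973). In the reductions below, every node $v$ of the game becomes an actuator. Let $\pi_v$ be the conjunction of the predecessors of $v$, and let $\kappa_v$ be the conjunction of the literals $\neg u$ with $u\sim v$.

*Proof of Theorem 1.* The map $x\mapsto\hat x$ is monotone and idempotent, and it commutes with unions.

(a) If $x\in Z^*$, then $\hat x\in Z^*$, so $\hat x\downarrow\emptyset$ by (G3). Conversely, the set $\{x\mid\hat x\downarrow\emptyset\}$ is closed under taking substates, by (G3). It is also closed under uncontrollable on-events, since these do not change $\hat x$. Each of its states descends to $\emptyset$ inside the set. Hence the set is valid and equals $Z^*$. Membership is decided by (G3).

(b) Start with $z=E$ and repeatedly apply three operations: replace $z$ by $\mathrm{up}(z)$, by $\mathrm{down}(z)$, and by its greatest substate $y$ with $y=\hat y$. The last operation is performed ladder by ladder, and it fails if no such substate exists. Every sound state remains contained in $z$. After at most $|E|+1$ rounds, the process either fails, so that no sound state exists, or stabilizes at the greatest sound state $z^*$.

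The substates of $z^*$ are closed under uncontrollable events. Each of them ascends to $z^*$ by Lemma 1(a), and $z^*\downarrow\emptyset$. So they form a valid set.

Conversely, suppose that $\emptyset\in Z^*$, and let $Y$ be the set of states reachable from $\emptyset$ inside $Z^*$. Each of them can return to $\emptyset$ inside $Y$, so some run from $\emptyset$ to $\emptyset$ visits exactly the states of $Y$. By Lemma 1(a) and (b), their union $z$ satisfies $\emptyset\uparrow z$ and $z\downarrow\emptyset$. Also $z=\hat z$, because $x\in Y$ implies $\hat x\in Y$. Hence $z$ is sound, and all states of $Y$ are subsets of $z^*$.

(c) Since $D$ is not antitone, it yields a positive literal by Lemma 2. Moreover, $D$ or $U$ yields a negative literal.

- If $D$ does, guard $\mathit{off}_v$ by $\pi_v\wedge\kappa_v$ and leave the on-events unguarded. The runs ending in $\emptyset$, read backward, are exactly the plays.
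- If $U$ does, guard $\mathit{off}_v$ by $\pi_v$ and $\mathit{on}_v$ by $\kappa_v$. A run from a conflict-free state stays conflict-free. The runs from conflict-free states to $\emptyset$, read backward, are exactly the plays.

In both cases $\mathit{on}_g$ is enabled initially. All events are controllable, so $Z^*$ is the set of coreachable states. Some supervisor thus permits the run $\mathit{on}_g$ if and only if $\{g\}$ is attainable. By Lemma 3, this holds if and only if $\Phi$ is true. Membership in PSPACE for actuators follows because coreachability can be tested in polynomial space. ∎

## Appendix B. Proof of Theorem 2

*Proof of (a).* Let $a=\mathrm{up}(E)$. By Lemma 1(a), every reachable state is contained in $a$ and ascends to $a$. The system is therefore nonblocking if and only if $a$ is coreachable. If $D$ is antitone, this means $a\downarrow\emptyset$ by (G3). If $D$ is monotone, a run from $a$ to $\emptyset$ stays among the subsets of $a$, and Lemma 1(b) turns it into a descent from $a$. ∎

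*Proof of (b).* Every state is reachable. If the system is nonblocking, there is a run from $E$ to $\emptyset$. It remains a run under either relaxation, and Lemma 1(c) and (b) give the two descents.

Conversely, suppose that both descents exist. Number the rungs so that the descent under $G^+$ removes $r_N,\dots,r_1$ in this order. A guard does not mention its own ladder. Hence $G_{r_j}$ holds in some state $q_j\subseteq\{r_1,\dots,r_{j-1}\}$ that contains no rung of the ladder of $r_j$.

Let $x\ne\emptyset$. Lemma 1(c), applied to the descent under $G^-$ with $w=x$, gives a top $r_j$ of $x$ such that $G_{r_j}$ holds in some state $y\supseteq x$. A state $q\subseteq q_j$ with $G_{r_j}(x\cup q)$ is now found as follows.

- If $D$ is join-convex, take $q=q_j$. Then $x\cup q$ lies between the models $q$ and $y\cup q$.
- If $D$ is meet-convex, take $q=q_j\cap y$. Then $x\cup q$ lies between the models $q$ and $y$.

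Switching on $q\setminus x$ and then switching off $r_j$ is a run. It strictly decreases the weight $\sum_{r_k\in x}2^k$, because only rungs with index below $j$ are added. Repetition leads to $\emptyset$. ∎

*Proof of (c).* First, a coreachable state $x\neq\emptyset$ is not stuck. Take a shortest run from $x$ to $\emptyset$, and let $\mathit{off}_r$ be its first off-event, executed in a state $y\supseteq x$. Suppose that $r\notin x$. Then $\mathit{on}_r$ occurs earlier, and no event of the same ladder lies between the two. Deleting both events gives a shorter run, because the on-guards are antitone. Hence $r\in x$, and $r$ is a top of $x$. Since $p_r\subseteq x\cup p_r\subseteq y$, convexity gives $G_r(x\cup p_r)$, and (G4) gives $x\uparrow x\cup p_r$.

Second, a coreachable state contains no rung of a cycle of the support graph. Otherwise, consider the last off-event of a rung of that cycle in a run to $\emptyset$. It requires the next rung of the cycle to be on, and that rung is never switched off afterward.

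These two facts prove necessity. For sufficiency, suppose that the criterion holds. The support graph is then acyclic on the rungs that occur in reachable states. Number these rungs so that edges lead to smaller numbers. Every reachable $x\ne\emptyset$ has a run to $(x\cup p_r)\setminus\{r\}$ for some top $r$. This run decreases the weight used in part (b), so repetition leads to $\emptyset$. ∎

## Appendix C. Proof of Theorem 3

If $D=\emptyset$, every state descends to $\emptyset$. Otherwise $D$ yields a literal $\lambda$ by Lemma 2. Take two actuators $b_1,b_2$, and guard $\mathit{off}_{b_1}$ by $\lambda(b_2)$ and $\mathit{off}_{b_2}$ by $\lambda(b_1)$. Once both are on, they can never both be off again, whichever sign $\lambda$ has. Call this pair a *trap*. With unguarded on-events it is blocking, which proves the first statement. The rest follows from three lemmas, in which $D\ne\emptyset$.

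**Lemma 4.** *SKIP is in P in the first two rows of the table, in coNP in the third, and in PSPACE for every format.*

*Proof.* Reachability and coreachability can be tested state by state in polynomial space. The second row follows from Theorem 2(a) and (G1)–(G3).

Let $D$ be meet-convex. The least model of a satisfiable condition is the smallest set of positive literals of a consistent term in its disjunctive normal form. Let $p$ be the least state containing these sets for all conditions of $G_r$. Every state satisfying $G_r$ contains $p$. By convexity, such a state exists if and only if $G_r(p)$ holds, and then $p_r=p$. In that case
$$G_r^-(x)\iff G_r(x\cup p),\qquad G_r^+(x)\iff p\subseteq x.$$

For join-convex $D$, the dual computation finds the greatest state $q$ satisfying $G_r$, if there is one. Then $G_r^+(x)$ is equivalent to $G_r(x\cap q)$, and $G_r^-(x)$ to $x\subseteq q$. If no state satisfies $G_r$, both relaxations are false. The first row now follows from Theorem 2(b), (G2), and (G3).

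In the third row, a state violating the criterion of Theorem 2(c) certifies blocking. It is checked in polynomial time using the states $p_r$ and (G4). ∎

**Lemma 5.** *If $U$ is not monotone, SKIP is coNP-hard.*

*Proof.* The reduction follows the forbidden-pairs construction of Gabow et al. (1976). Take a formula with clauses $C_1,\dots,C_m$, where $m\ge2$ and indices are read cyclically. Introduce an actuator for each literal occurrence. Negative on-guards make complementary occurrences mutually exclusive.

If $D$ yields a negative literal, let each occurrence in $C_j$ be switched off only when all occurrences in $C_{j+1}$ are off. Otherwise $D$ yields a positive literal. Then add actuators $k_j$ with unguarded off-events, make $k_j$ mutually exclusive with each occurrence in $C_{j+1}$, and guard the off-events of $C_j$ by $k_j$.

In both cases, the reachable states are those that respect the exclusions. From such a state that meets every clause, no occurrence can ever be switched off. A reachable state that misses a clause can be emptied by going backward around the cycle of clauses. Hence the system is blocking if and only if the formula is satisfiable. ∎

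**Lemma 6.** *SKIP is PSPACE-hard in each of the following cases.*

1. *$U$ is neither monotone nor antitone.*
2. *$U$ is not antitone, and $D$ is neither monotone nor antitone.*
3. *$D$ is neither meet-convex nor join-convex.*
4. *$U$ is not monotone, and $D$ is join-convex but not meet-convex.*

*Proof.* Each case uses the game of Lemma 3 and the functions provided by Lemma 2.

*Case 1.* Guard $\mathit{on}_v$ by $\pi_v\wedge\kappa_v$ and leave $\mathit{off}_v$ unguarded, so that runs from $\emptyset$ are plays. Add a trap whose on-events need $g$. The system is blocking if and only if $g$ can be pebbled, that is, if and only if $\Phi$ is true. PSPACE is closed under complement.

*Case 2.* Regard a light node as pebbled when its actuator is on, and a dark node as pebbled when its actuator is off. Leave the events that remove pebbles unguarded. Guard each event that places a pebble by the rule of the game.

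The only guarded on-events belong to light nodes. They require light predecessors to be pebbled and conflicting dark nodes to be unpebbled. All these literals are positive, so the problem is in the format.

The state $\emptyset$ represents the set of all dark nodes. The empty configuration can be reached from every state. The system is thus nonblocking if and only if the set of all dark nodes is attainable, that is, if and only if $\Phi$ is true.

*Case 3.* The set $D$ is not antitone, so it yields a positive literal. It also yields either $\iota$, or both $\omega$ and $\nu$. For each node $u$, add actuators $u'$ and $u''$. Define, respectively,
$$\rho_u=\iota(u,u')\qquad\text{or}\qquad\rho_u=\nu(u,u'')\wedge\omega(u'',u').$$
In both versions, $\rho_u$ is false if $u=1$ and $u'=0$, and true if $u'=u$ and $u''=\neg u$.

Guard $\mathit{off}_v$ by $\pi_v\wedge\bigwedge_{u\sim v}\rho_u$, and guard $\mathit{off}_{u'}$ by $g$. Leave all other events unguarded, so that every state is reachable.

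Read runs backward from $\emptyset$. Until $g$ is first pebbled, all $u'$ are off, so the moves on the nodes form a play. If $\Phi$ is false, $\{g\}$ is therefore not coreachable.

If $\Phi$ is true, set all $u''$ to $1$ and follow a play that pebbles $g$. From then on, the added actuators can be set freely, so all $\rho_u$ can be satisfied before each placement. All nodes can be pebbled in topological order, and all added actuators can then be set to $1$. Removals lead to any state, so every state is coreachable.

*Case 4.* The set $D$ yields $\omega$, and closure under union gives $\omega(1,1)=1$. So $\omega$ is disjunction. Guard $\mathit{on}_v$ by $\kappa_v$ and $\mathit{off}_g$ by $\pi_g$. For $v\ne g$, give $\mathit{off}_v$ the condition $u\vee g$ for each predecessor $u$ of $v$.

The reachable states are the conflict-free sets. Each of them can reach $\{g\}$, by switching $g$ on and everything else off. The system is thus nonblocking if and only if $\{g\}$ is coreachable. A run from $\{g\}$ to $\emptyset$, read backward, is a play up to the first placement of $g$. Conversely, a play attaining $\{g\}$ gives such a run. Hence the system is nonblocking if and only if $\Phi$ is true. ∎

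*Proof of Theorem 3.* A nonempty set of nonconstant functions cannot be both monotone and antitone. Lemmas 4 and 5 therefore establish the table. Consider a format outside the table.

- If $U=\emptyset$, case 3 of Lemma 6 applies.
- If $U$ is nonempty and monotone, case 2 applies.
- If $U$ is nonempty and antitone, then $D$ is not meet-convex, and case 3 or case 4 applies.
- For every other $U$, case 1 applies.

Together with Lemma 4, this gives PSPACE-completeness. ∎
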